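\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Wake-up Cascades: A Service Curve and a Sharp Timer Threshold for Long Paths of Sleeping Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sleep scheduling is commonly analyzed as a single transient phase: a system wakes up, clears its backlog, and approaches the steady state of a system that never sleeps. This paper shows when that picture fails on a path whose nodes return to sleep whenever an inactivity timer expires. Such a path is not linear, and not even monotone. We consider $n$ FIFO nodes with iid service and wake-up times that have exponential moments. If service times are unbounded and the timers tend to infinity sufficiently slowly with $n$, we determine the response to arbitrary flows of $O(n)$ packets up to $o(n)$. It is that of a linear system with a convex, time-invariant service curve, which depends on the sleep protocol only through the mean delay $c$ at a sleeping node. The long-run delay per hop of stationary ergodic traffic below capacity then converges to $\max\{w,c\}$, where $w$ is its value without sleep. For Poisson arrivals of rate $\lambda$, exponential service, $c>w$, and a single timer $\theta\to\infty$, we locate the transition exactly. The delay per hop tends to $w$ if $n^2e^{-\lambda\theta}\to0$, to $c$ if $n^2e^{-\lambda\theta}\to\infty$, and to an explicit random limit in between.
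\end{abstract}

\section{Introduction}
Links, radios, and servers save energy by sleeping when they are idle, and the next packet pays for the wake-up. The usual remedy is an inactivity timer that keeps a node awake for $\theta$ units of time after its last departure. At an isolated node it works well: under Poisson traffic of rate $\lambda$, at most a fraction $e^{-\lambda\theta}$ of the packets find the node asleep.

Becker and Fidler~\cite{bf} describe the transient that follows a wake-up by regenerative service processes and non-stationary service curves. They quantify its overshoot and relaxation time, and they study tandems of sleeping systems. Their analysis assumes that the next regeneration point is far away. Inside a network, however, regeneration points are produced by the traffic. A packet that wakes one node falls behind its predecessor, which lengthens the idle period of the next node. One wake-up can thus start a cascade, and it is unclear whether the transient phase ever ends. The question lies outside min-plus linear systems theory, because an earlier arrival can cause a later departure.

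In this work, we answer it for long paths of identical, independent nodes with light-tailed, unbounded service times. Let $c$ be the mean delay at a sleeping node and $w$ the delay per hop of the path without sleep. For timers that grow slowly with the number of hops $n$, we derive the asymptotically exact service curve of the path (Theorem~\ref{thm:curve}). For every fixed timer, the delay per hop is asymptotically at least $\max\{w,c\}$, and this bound becomes tight as the timer grows (Theorem~\ref{thm:delay}). Hence, if $c>w$, late packets are delayed as much as the very first one, to leading order.

Secondly, we determine how large the timer must be to prevent this. For Poisson arrivals and exponential service the threshold is $\theta=(2/\lambda)\ln n+O(1)$, and we obtain the limit law of the delay inside this window (Theorem~\ref{thm:threshold}). At the threshold, a node-by-node calculation predicts that a packet meets any sleeping node with probability $O(1/n)$. In fact, with probability bounded away from zero, sleep adds a delay of order $n$.

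Sec.~\ref{sec:model} defines the model. Sec.~\ref{sec:curve} derives the service curve, Sec.~\ref{sec:timer} establishes the threshold, and Sec.~\ref{sec:conclusion} concludes. Earlier work is discussed next to the results to which it relates.

\section{System Model}
\label{sec:model}
We first define nodes that regenerate when idle (Sec.~\ref{sec:nodes}) and then express their departure times by lattice paths (Sec.~\ref{sec:paths}). We write \emph{whp} for ``with probability tending to one as $n\to\infty$''. Random error terms $o(\cdot)$ are meant in probability.

\subsection{Regenerative Nodes}
\label{sec:nodes}
Packets $k=1,2,\dots$ arrive at times $a(1)\le a(2)\le\dots$ and traverse FIFO nodes $i=1,\dots,n$ with unlimited buffers. We call $(k,i)$ a \emph{site}. Each site has a service time $\sigma(k,i)$ and a wake-up time $T(k,i)$. These form two independent iid arrays of non-negative variables, defined on all of $\mathbb Z^2$ and independent of the arrivals. We assume $\EE[e^{s(\sigma+T)}]<\infty$ for some $s>0$ and put
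\[
1/\mu=\EE[\sigma]>0,\qquad c=\EE[\sigma+T].
\]
The departure times obey
\begin{equation}
d(k,i)=\max\{d(k,i-1),d(k-1,i)\}+\sigma(k,i)+\chi(k,i)T(k,i)
\label{eq:rec}
\end{equation}
with $d(k,0)=a(k)$ and $d(0,i)=-\infty$. They are non-decreasing in $k$ and $i$. The quantity
\[
I(k,i)=d(k,i-1)-d(k-1,i)
\]
is the idle time of node $i$ before packet $k$. If it is negative, the packet waits. The first packet has $I=\infty$, so all nodes start asleep.

The factor $\chi\in[0,1]$ describes the sleep protocol. Let $\mathcal F_k$ be generated by all arrival times and the variables $\sigma,T$ of the packets up to $k$. A \emph{protocol} with timers $0\le\theta\le\Theta$ and memory $m\ge1$ is any rule such that $\chi(k,i)$ is $\mathcal F_k$-measurable and
\begin{align}
\chi(k,i)&=1\quad\text{if } I(k,i)>\Theta,\label{eq:cold}\\
\chi(k,i)&=0\quad\text{if } I(j,i)\le\theta\text{ for all packets } j\in(k-m,k].\label{eq:warm}
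\end{align}
This allows several sleep levels and a warm-up phase of $m$ packets. The \emph{timer protocol} is $\chi=1_{\{I>\theta\}}$. Timers may depend on $n$, whereas $m$ and the laws of $\sigma$ and $T$ are fixed. Note that advancing packet $k-1$ can push $I(k,i)$ above $\theta$ and thereby delay packet $k$.

\subsection{Critical Paths}
\label{sec:paths}
The \emph{critical path} of a site is traced backwards: from $(k,i)$ go to $(k,i-1)$ if $I(k,i)\ge0$ and to $(k-1,i)$ otherwise, until the ingress $i=0$ is reached. We write $z\preceq z'$ if $z$ lies on the critical path of $z'$. Then $d(z')-d(z)$ is the sum of $\sigma+\chi T$ along this path. Sums along a path from $z$ always omit $z$ itself, and $|\cdot|$ is the $\ell_1$ norm.

Let $L(z,z')$ be the largest sum of $\sigma$ along a directed lattice path from $z$ to $z'\ge z$. By~\eqref{eq:rec}, if $z$ is not at the ingress,
\begin{equation}
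d(z')\ge d(z)+L(z,z').
\label{eq:awake}
\end{equation}
Without sleep, this is the last-passage representation of tandem queues~\cite{gw,bbm}. We use the following facts from~\cite[Prop.~2.1, Thm.~2.3]{martin}. There is a continuous, concave, positively homogeneous function $\gamma$ on $[0,\infty)^2$ such that $\EE L(0,e)\le\gamma(e)$ and $L(0,\lfloor ne\rfloor)/n\to\gamma(e)$ almost surely. Also, $\gamma(1,0)=\gamma(0,1)=1/\mu$. Consequently, uniformly in any box with sides $O(n)$,
\begin{equation}
L(z,z')=\gamma(z'-z)+o(n).
\label{eq:shape}
\end{equation}
To see this, compare $z,z'$ with the points of a fine grid; for displacements close to an axis, the lower bound follows from Chernoff's bound for straight paths.

Let $\mathcal D$ be the set of pairs $(\alpha,v)$ with $\gamma(x,y)\le\alpha x+vy$ for all $x,y\ge0$. Define
\begin{equation}
\Gamma(x,y)=\max_{0\le u\le y}\{cu+\gamma(x,y-u)\}=\inf\{\alpha x+vy:(\alpha,v)\in\mathcal D,\ v\ge c\}.
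\label{eq:Gamma}
\end{equation}
The two expressions agree because the first is continuous, concave, and homogeneous, and the second ranges over exactly its linear majorants.

\section{Service Curve of a Long Path}
\label{sec:curve}
Single queues with setup times are classical, see~\cite{lk}, and~\cite{eee} bounds the added delay per interface in networks of sleeping Ethernet links. The closest earlier work on cascades is the bus route model of O'Loan, Evans, and Cates~\cite{bus}, where a bus behind a large gap slows down. From simulations and a mean-field theory they argue that, in a suitable limit, the system selects the slower of a jammed and a homogeneous phase. Theorem~\ref{thm:delay} proves the counterpart of that principle for sleeping nodes. Rigorous results exist for systems whose slow particles are fixed in advance~\cite{sk}, which are monotone, and for slow-to-start models in which free particles move deterministically~\cite{fr,ss}. In our model every packet moves randomly and the dynamics decide which ones are slow.

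We state the results in Sec.~\ref{sec:results}. The upper and lower bounds follow in Secs.~\ref{sec:upper} and~\ref{sec:lower}.

\subsection{Asymptotic Linearity}
\label{sec:results}
The lower bounds use the condition
\begin{equation}
n^2\,\PP[\sigma>\Theta+c]\to\infty.
\label{eq:cond}
\end{equation}
If $\sigma$ is unbounded, it holds for all fixed timers and for all timers that grow slowly enough.

\begin{thm}[Service curve]
\label{thm:curve}
Assume $\theta\to\infty$ and~\eqref{eq:cond}. Let
\[
\hat d(k)=\max_{1\le j\le k}\{a(j)+\Gamma(k-j,n)\},
\]
with $\hat d(k)=-\infty$ for $k\le0$. For all $\eps,M>0$, whp
\[
\hat d(k-\lceil\eps n\rceil)-\eps n\le d(k,n)\le\hat d(k)+\eps n\qquad\text{for all }1\le k\le Mn.
\]
The probability converges uniformly over arrivals and protocols.
\end{thm}

In min-plus terms, the cumulative departures equal $A\otimes\mathcal S$ up to $\eps n$ in time and in packets, where $A$ counts the arrivals and $\mathcal S$ is the inverse of $\Gamma(\cdot,n)$, set to zero before the latency $cn$. This curve is time-invariant and convex, unlike the transient curves of~\cite{bf}. Intermediate sleep levels and the shape of the warm-up phase do not appear in it.

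Next, let the inter-arrival times be stationary and ergodic with mean $1/\lambda$, where $0<\lambda<\mu$. We consider the delay $W_n=d(k,n)-a(k)$ of packet $k=k_n$. Without sleep, the stationary delay per hop converges to~\cite{bbm}
\[
w=\sup_{x\ge0}\{\gamma(x,1)-x/\lambda\}.
\]

\begin{thm}[Delay per hop]
\label{thm:delay}
For every $\eps>0$ there is a $\theta_0$, independent of $n$, such that the following hold whp for every sequence $k_n\ge1$.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item If $\theta\ge\theta_0$, then $W_n/n\le\max\{w,c\}+\eps$.
\item If $k_n/n\to\infty$, then $W_n/n\ge w-\eps$.
\item If~\eqref{eq:cond} holds, then $W_n/n\ge c-\eps$.
\end{enumerate}
\end{thm}

The first packet has delay $cn+o(n)$. If $c>w$ and $\sigma$ is unbounded, no fixed timer lets the delay relax from this value to $wn$.

\subsubsection*{Exponential Service}
Here $\gamma(x,y)=(\sqrt x+\sqrt y)^2/\mu=\inf_{0<u<\mu}\{x/u+y/(\mu-u)\}$~\cite{rost}, so that $w=1/(\mu-\lambda)$. For $\EE[T]>0$ put $\lambda_*=\mu-1/c$. From~\eqref{eq:Gamma},
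\begin{equation}
\Gamma(x,y)\le x/\lambda_*+cy,\qquad\text{with equality if }x\le(\lambda_*c)^2y.
\label{eq:linear}
\end{equation}
Thus, flows of up to $(\mu\EE[T])^2n$ packets see a latency-rate server with latency $cn$ and the reduced rate $\lambda_*$. We have $c>w$ exactly if $\lambda<\lambda_*$.

\subsubsection*{Bernoulli Service}
Bernoulli service increments with parameter $q$ correspond to geometric service times on $\{1,2,\dots\}$. Then $\gamma(x,y)=(x+y+2\sqrt{(1-q)xy})/q$~\cite{joh} and $w=(1-\lambda)/(q-\lambda)$. For the values $q=0.5$ and $\EE[T]=9$ used in~\cite{bf}, $c=11$ exceeds $w$ at every utilization below $0.9$.

\subsection{Upper Bound}
\label{sec:upper}
A critical path may contain many wake-ups, but they belong to few packets. We therefore bound all paths on which a few marked packets pay $T$ at every node. The proof uses a block decomposition that is standard in percolation theory.

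\begin{lem}[Marked packets]
\label{lem:marked}
Let $(\alpha,v)\in\mathcal D$, $v\ge c$, and $\eps>0$. There are $\beta,K>0$ such that
\[
Y_z=\sup_{\pi,J}\Bigl\{\sum_{(j,i)\in\pi}\bigl(\sigma(j,i)+1_{\{j\in J\}}T(j,i)\bigr)-K|J|-(\alpha+\eps)x-(v+\eps)y\Bigr\}
\]
satisfies $\EE[e^{\beta Y_z}]<\infty$. The supremum is over all finite sets $J$ of packets and all finite directed paths $\pi$ from $z$, and $(x,y)$ is the displacement of $\pi$.
\end{lem}

If only $J=\emptyset$ is allowed, the condition $v\ge c$ is not needed, as can be seen by taking $T=0$.

\begin{proof}[Proof of Lemma~\ref{lem:marked}]
Cut $\pi$ into blocks of $R$ steps and a shorter remainder. Call a block \emph{straight} if its displacement is $(0,R)$. A packet meets at most two blocks that are not straight. We may therefore charge $K/2$ to each such block that contains a marked packet. Let $L^+$ be defined like $L$ with weights $\sigma+T$, and let $\phi(e)=(\alpha+\eps)e_1+(v+\eps)e_2$. A block with displacement $e$ contributes at most a translate of
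\[
B_e=\max\{Z_e,\,L^+(0,e)-K/2\}-\phi(e),
\]
where $Z_e=L^+(0,e)$ for $e=(0,R)$ and $Z_e=L(0,e)$ otherwise. In both cases $\EE Z_e\le\phi(e)-\eps R$.

For a maximum of sums of $R$ independent weights bounded by $b$, a deviation $u$ from the mean has probability at most $\exp(64-u^2/(64Rb^2))$~\cite[Lemma~3.1]{martin}. Truncating the weights at $b=R^{1/4}$ shows that $p_R=\max_{|e|=R}\PP[Z_e>\phi(e)-\eps R/2]$ decays faster than any power of $R$. Summing over at most $2^R$ paths and using Jensen's inequality gives $\EE[e^{tZ_e}]\le e^{CtR}$ for $0\le t\le s$, with $C$ independent of $R$. For $\beta=4\ln R/(\eps R)$ and large $R$, the Cauchy--Schwarz inequality yields
\[
\EE[e^{\beta(Z_e-\phi(e))}]\le R^{-2}+p_R^{1/2}R^{4C/\eps}.
\]
There are $R+1$ displacements. Choosing first $R$ and then $K$ large, we obtain $\sum_{|e|=R}\EE[e^{\beta B_e}]\le1/2$. Blocks with given endpoints are independent. Summing over the endpoints bounds $\EE[e^{\beta Y_z}]$ by $\sum_{g\ge0}2^{-g}$ times a finite constant for the remainder.
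\end{proof}

\begin{lem}[Service guarantee]
\label{lem:upper}
For every $\eps>0$ there are $\theta_0$ and identically distributed functions $Y_z\ge0$ of the arrays $\sigma,T$, with a finite exponential moment, such that for all arrivals, all protocols with $\theta\ge\theta_0$, and all $z\preceq z'$,
\[
d(z')-d(z)\le\Gamma(z'-z)+\eps|z'-z|+Y_z.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $t=d(z')-d(z)$, and let $J$ be the set of packets that have a site with $\chi>0$ on the path. Take two such sites $(k_1,i_1)$ and $(k_2,i_2)$ with $k_2\ge k_1+m$. By~\eqref{eq:warm}, $I(j,i_2)>\theta$ for some $j\in(k_1,k_2]$. Hence
\[
d(k_2,i_2)\ge d(j,i_2-1)>d(j-1,i_2)+\theta\ge d(k_1,i_1)+\theta .
\]
It follows that $|J|\le m(1+t/\theta)$.

By compactness, finitely many pairs in~\eqref{eq:Gamma} approximate $\Gamma(e)$ within $\eps|e|/3$ for all $e$. Apply Lemma~\ref{lem:marked} to each pair with $\eps/3$, and let $K$ and $Y'_z$ be the maxima of the resulting constants and variables. Then
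\[
(1-Km/\theta)\,t\le\Gamma(z'-z)+\tfrac23\eps|z'-z|+Km+Y'_z .
\]
Since $\Gamma(e)=O(|e|)$, the claim holds for large $\theta$ with $Y_z=2(Km+Y'_z)$.
\end{proof}

\subsection{Wake-up Cascades}
\label{sec:lower}
A packet that follows a fast predecessor has a chance to fall behind for good. This opens a gap of order $n$ at the egress, and a time interval of length $O(n)$ has room for only boundedly many such gaps. To make this precise, fix $0<v<v_1<v_2<c$ and define for $k\ge2$ the $\mathcal F_{k-1}$-measurable barrier
\begin{equation}
F(k,i)=\max_{i\le l\le n}\{d(k-1,l)-v_1(l-i)\}.
\label{eq:barrier}
\end{equation}

\begin{lem}[Escape]
\label{lem:escape}
Let $u\ge0$. Suppose that $d(k,i)>F(k,i)+\Theta+c+u$ and that
\begin{equation}
\sum_{i<l\le i'}\bigl(\sigma(k,l)+T(k,l)-v_2\bigr)\ge-u\qquad\text{for all }i'\in[i,n].
\label{eq:walk}
\end{equation}
Then $d(k,n)\ge d(k,i)+v_2(n-i)-u\ge d(k-1,n)+(v_2-v_1)(n-i)$.
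\end{lem}

The walk in~\eqref{eq:walk} has positive drift. For $u=0$ the condition thus holds with probability at least some $\pi_0>0$ that does not depend on $n$.

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Suppose $\chi=1$ at nodes $i+1,\dots,l$. Then $d(k,l)\ge d(k,i)+v_2(l-i)-u$. For $l<n$ we have $d(k-1,l+1)\le F(k,i)+v_1(l+1-i)$, so that $I(k,l+1)>\Theta$. By~\eqref{eq:cold} and induction, $\chi=1$ at all nodes after $i$. This gives the first inequality, and~\eqref{eq:barrier} gives the second.
\end{proof}

\begin{lem}[Few packets are fast]
\label{lem:fast}
Let $p=\PP[\sigma>\Theta+c]>0$. There is a $C$, depending only on $v$ and the laws of $\sigma$ and $T$, such that for all $j,g\ge1$ and $n\ge C$,
\[
\PP[d(j+g,n)\le a(j)+vn]\le\frac Cg\Bigl(1+\frac1{np}\Bigr).
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
Call a packet $k\ge j$ \emph{early} if $d(k,n)\le a(j)+vn$, and suppose that $k-1$ is early. We use the counting argument known as Pliss' lemma. The function $F(k,i)-v_1i$ is non-increasing and drops by at least $(v_1-v)n$ between $i=0$ and $i=n$. It drops from $i$ to $i+1$ only if $F(k,i)=d(k-1,i)$, and then by at most $v_1$. Let $\delta=(1-v/v_1)/3$. For $n\ge1/\delta$, at least $\delta n$ nodes in $[1,(1-\delta)n]$ therefore satisfy $F(k,i)=d(k-1,i)$.

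Given $\mathcal F_{k-1}$, one of these nodes has $\sigma(k,i)>\Theta+c$ with probability at least $1-e^{-\delta np}$. At the first such node, apply Lemma~\ref{lem:escape} with $u=0$. With conditional probability at least $\pi_0(1-e^{-\delta np})$,
\[
d(k,n)-d(k-1,n)\ge\delta'n,\qquad\delta'=(v_2-v_1)\delta .
\]
Early packets depart in $[a(j),a(j)+vn]$, so at most $1+v/\delta'$ of them are followed by such a gap. The expected number of early packets is thus at most $(1+v/\delta')/(\pi_0(1-e^{-\delta np}))$. If $j+g$ is early, so are all packets from $j$ to $j+g$. Markov's inequality and $1/(1-e^{-x})\le1+1/x$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
The upper bound follows from Lemma~\ref{lem:upper} with $z$ at the ingress, since $\max_{1\le j\le Mn}Y_{(j,0)}=o(n)$.

For the lower bound, take a small $\eta>0$ and the grid of positive multiples of $g=\lceil\eta n\rceil$. Apply Lemma~\ref{lem:fast} to the first $u'$ nodes. By~\eqref{eq:cond}, whp $d(j'+g,u')\ge a(j')+(c-\eta)u'$ for all of the boundedly many grid points $j'\le(M+1)n$ and $u'\le n$. Given $j\le k-\eps n$ and $u\in[0,n]$, choose grid points $j'\in[j,j+g]$ and $u'\le n$ with $|u'-u|\le g$. By~\eqref{eq:awake} and~\eqref{eq:shape},
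\[
d(k,n)\ge a(j)+(c-\eta)u'+\gamma(k-j'-g,n-u')-o(n).
\]
For small $\eta$, uniform continuity of $\gamma$ on compact sets makes this at least $a(j)+cu+\gamma(k-j,n-u)-\eps n$. Maximize over $u$ and $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
i) Apply Lemma~\ref{lem:upper} with a small $\eta$ in place of $\eps$. This gives
\begin{equation}
W_n\le n\sup_{x\ge0}\{\Gamma(x,1)-x/\lambda+2\eta x\}+\eta n+\max_{0\le g<k}\{Y_{(k-g,0)}+g/\lambda-a(k)+a(k-g)-\eta g\}.
\label{eq:Wbound}
\end{equation}
The last term is bounded in probability, uniformly in $k$, by the ergodic theorem and the exponential tail of $Y$. Since $\Gamma(x,1)/x\to1/\mu<1/\lambda$ as $x\to\infty$, the supremum converges for $\eta\to0$ to
\[
\sup_{x\ge0}\{\Gamma(x,1)-x/\lambda\}=\max_{0\le u\le1}\{cu+(1-u)w\}=\max\{w,c\}.
\]

ii) For $x\ge0$ and $j=k-\lfloor xn\rfloor$ we have $d(k,n)\ge a(j)+L((j,1),(k,n))$. Hence $W_n/n\ge\gamma(x,1)-x/\lambda-o(1)$.

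iii) Let $j=\max\{1,k-\lceil\eta n\rceil\}$. Whp $d(k,n)\ge a(j)+(c-\eta)n$. For $j>1$ this is Lemma~\ref{lem:fast}, and for $j=1$ it follows from $d(1,n)=a(1)+cn+o(n)$. Finally, $a(k)-a(j)\le2\eta n/\lambda$ whp.
\end{proof}

\section{Dimensioning of the Inactivity Timer}
\label{sec:timer}
Condition~\eqref{eq:cond} accounts only for cascades that start with one long service time. Gaps also build up over many hops, and this mechanism determines the true threshold. In this section, arrivals are Poisson with rate $\lambda$, service times are exponential with rate $\mu>\lambda$, and nodes use the timer protocol. The law of $T$ remains general. We put $\rho=\lambda/\mu$ and $\nu=\mu-\lambda=1/w$. If $c>w$, convexity shows that there is a unique $\zeta\in(0,\nu)$ with
\[
\EE[e^{-\zeta(\sigma+T)}]=1-\zeta/\nu .
\]

\begin{thm}[Sharp threshold]
\label{thm:threshold}
Let $c>w$, $k_n/n\to\infty$, $\theta\to\infty$, and $n^2e^{-\lambda\theta}\to\Lambda\in[0,\infty]$. Then $W_n/n$ converges in distribution to
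\[
c-(c-w)\min\Bigl\{1,\sqrt{\frac{2\mathcal E}{\kappa\Lambda}}\Bigr\},\qquad
\kappa=\frac{\rho^3}{1-\rho}\cdot\frac{\zeta}{\lambda+\zeta}\cdot\mu\EE[T],
\]
where $\mathcal E$ is exponential with mean one. The limit is $w$ for $\Lambda=0$ and $c$ for $\Lambda=\infty$.
\end{thm}

If $c\le w$, Theorem~\ref{thm:delay} already gives the limit $w$ for all timers $\theta\to\infty$. If $c>w$ and $\theta=(2\ln n+x)/\lambda$, the limit equals $w$ with probability $\exp(-\kappa e^{-x}/2)$.

The proof follows the nucleation-and-growth picture of Kolmogorov, Johnson, Mehl, and Avrami. We compare with a path that never sleeps (Sec.~\ref{sec:reference}), show that cascades start at the points of a Poisson process (Sec.~\ref{sec:seeds}), and follow their growth (Sec.~\ref{sec:growth}). The delay is not known to be monotone in $\theta$, so the case $\Lambda=\infty$ needs a separate argument that cascades do not dissolve again (Sec.~\ref{sec:persistence}).

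\subsection{Reference System}
\label{sec:reference}
Extend the iid inter-arrival times to all packets $j\in\mathbb Z$. Let $\bar d$ and $\bar I$ refer to the stationary system without sleep that has the same arrivals and service times, continued beyond node $n$. By the theorems of Burke and Reich~\cite{burke,reich}, the arrivals at each of its nodes are Poisson with rate $\lambda$, and the sojourn times of a packet at successive nodes are iid exponential with rate $\nu$. In particular, $\PP[\bar I>x]\le e^{-\lambda x}$.

Write $k=k_n$ and $\mathcal B_M=[k-Mn,k]\times[0,n]$. By Chernoff's bound, uniformly in $\mathcal B_M$,
\begin{equation}
\bar d(j,i)=a(k)-(k-j)/\lambda+wi+o(n).
\label{eq:plane}
\end{equation}

Lemma~\ref{lem:upper} also applies to $\bar d$, with $J=\emptyset$ in its proof. A critical path of $d$ or $\bar d$ from $(j-g,0)$ to $(j,i)\in\mathcal B_M$ thus satisfies
\[
a(j)-a(j-g)\le\Gamma(g,n)+\eta(g+n)+Y_{(j-g,0)}
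\]
for any fixed $\eta>0$. Whp, for all such $j$ and all $g\ge n$, the left side is at least $(1/\lambda-\eta)g$ and $Y_{(j-g,0)}\le\eta g$. Since $\Gamma(x,1)/x\to1/\mu$, whp all these paths have $g\le M_0n$, where $M_0$ does not depend on $M$. As $k/n\to\infty$, they use only packets $j\ge1$. Therefore the \emph{excess} $X=d-\bar d$ is whp non-negative on $\mathcal B_M$, for every $M$. It is zero at the ingress.

Let $r=\lambda w\lambda_*c$ and fix $M=r+1+M_0$. Below we trace only critical paths that end in $\mathcal B_{r+1}$, so whp they stay in $\mathcal B_M$. Define the \emph{height}
\[
H(j,i)=\bigl(i+(k-j)/r\bigr)/n,
\]
so that $H(k,n)=1$. We have $(c-w)/r=1/\lambda-1/\lambda_*$. Hence Lemma~\ref{lem:upper},~\eqref{eq:linear}, and~\eqref{eq:plane} give, uniformly for $z\preceq z'$,
\begin{equation}
X(z')-X(z)\le(c-w)\,n\,\bigl(H(z')-H(z)\bigr)+o(n).
\label{eq:cone}
\end{equation}

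Let $z^-,z$ be consecutive sites of a critical path of $d$. We say that the path \emph{crosses} level $b\ge0$ at $z$ if $X(z^-)\le b<X(z)$. Since $\bar d(z)\ge\bar d(z^-)+\sigma(z)$, a crossing requires a wake-up, that is, $\chi(z)=1$. For a wake-up at $z=(j,i)$ we have $\bar I(z)=I(z)-X(z^-)+X(j-1,i)$. Thus
\begin{equation}
\chi(z)=1\ \text{ and }\ X(z^-)\le b\quad\Longrightarrow\quad\bar I(z)>\theta-b.
\label{eq:trace}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold} for $\Lambda=0$]
By the union bound, whp no site of $\mathcal B_M$ has $\bar I>\theta$. By~\eqref{eq:trace}, level $0$ is never crossed. Hence $X(k,n)=0$, and~\eqref{eq:plane} gives the result.
\end{proof}

\subsection{Origin of Cascades}
\label{sec:seeds}
Now let $0<\Lambda<\infty$, so that $\ln n\sim\lambda\theta/2$. Fix $b\ge0$ and put $\ell=\lceil\theta^2\rceil$. For a packet $j$, write $\sigma_l,T_l$ for its variables at node $l$, and $s_l$ for the sojourn time of packet $j-1$ at node $l$ of the reference system. These are three independent iid sequences. With $\Delta_l=\sigma_l-s_{l+1}$,
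\[
\bar I(j,l+1)=[\bar I(j,l)]_++\Delta_l .
\]
The \emph{trial} at $(j,i)$ is the sequence
\[
\xi_i=0,\qquad\xi_{l+1}=\xi_l+\Delta_l+1_{\{\xi_l>\theta\}}T_l,
\]
stopped when it returns to $(-\infty,0]$ or after $\ell$ steps. Its sites are the $(j,l)$ from $l=i$ until it stops. The trial gives the idle times that packet $j$ would see if it waited at node $i$ and were the only packet affected by sleep.

A site $(j,i)\in\mathcal B_M$ with $i>\ell$ is a \emph{seed} if its trial exceeds $\theta-b$ and
\begin{equation}
\Delta_l+\dots+\Delta_{i-1}\le0\qquad\text{for all }l\in[i-\ell,i).
\label{eq:seed}
\end{equation}
A seed is \emph{successful} if its trial lasts $\ell$ steps and ends above $\theta+(c-w)\ell/2$. It is \emph{harmless} if its trial returns to $(-\infty,0]$ and the wake-up times that it collects sum to at most $b$.

Whp $\bar I\le\theta^{3/2}$ throughout $\mathcal B_M$. As $\EE\Delta_l<0$, Chernoff's bound then shows that whp no packet has $\bar I>0$ at $\ell$ consecutive nodes. In this case~\eqref{eq:seed} is equivalent to $\bar I(j,i)\le0$. Also, whp no site with $i\le2\ell$ has $\bar I>\theta-b$. A trial dominates the excursion of $\bar I$ that starts at the same site. Hence, whp,
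\begin{equation}
\text{every site of $\mathcal B_M$ with $\bar I>\theta-b$ belongs to the trial of a seed.}
\label{eq:cover}
\end{equation}

\begin{lem}[Poisson limit]
\label{lem:poisson}
The rescaled positions $((k-j)/n,i/n)$ of the seeds converge in distribution to a homogeneous Poisson process on $[0,M]\times[0,1]$. The same holds for the successful seeds, with intensity $\Lambda\rho^2\zeta/(\lambda+\zeta)$. The probability that some seed is neither successful nor harmless vanishes if first $n\to\infty$ and then $b\to\infty$.
\end{lem}

The trajectories of successive packets are strongly dependent. The proof avoids this difficulty by showing that a single trajectory is already long enough to average out its influence on the next packet.

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
\emph{1) Intensities.} We have $\EE[e^{\lambda\Delta_l}]=1$ and $\EE[e^{-\zeta(\Delta_l+T_l)}]=1$. By memorylessness, the walk with increments $\Delta_l$ overshoots a level by an exponential variable of rate $\mu$. With or without $T_l$, it undershoots by an exponential variable of rate $\nu$. Optional stopping shows that~\eqref{eq:seed}, which is independent of the trial, has probability tending to $\rho$. It also shows that the walk with increments $\Delta_l$ exceeds $x$ before returning to $(-\infty,0]$ with probability
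\[
\frac{1-\nu/\mu}{e^{\lambda x}\mu/\nu-\nu/\mu}\sim\rho(1-\rho)e^{-\lambda x}.
\]
The probability that this walk stays positive for $\ell/4$ steps is $e^{-\Omega(\ell)}=o(n^{-2})$. A site is thus a seed with probability asymptotic to $\rho^2(1-\rho)e^{-\lambda(\theta-b)}$.

Once a trial has exceeded $\theta$, and until it stops, $\xi-\theta$ follows a Markov chain on $\mathbb R$ whose law does not depend on $n$. By optional stopping, this chain returns below zero after an upward passage with probability $\psi=\frac{\mu}{\mu+\zeta}(1-\zeta/\nu)$. It returns above zero after a downward passage with probability $(1-\rho)^2$. It therefore changes sign finitely often. With probability
\[
\frac{1-\psi}{1-\psi(1-\rho)^2}=\frac{\zeta}{(1-\rho)(\lambda+\zeta)}
\]
it tends to $+\infty$ with speed $c-w$. Otherwise it tends to $-\infty$ with speed $w-1/\mu$ and collects a finite total wake-up time. Since $\ell/\theta\to\infty$, a site is a successful seed with probability asymptotic to $\rho^2\zeta e^{-\lambda\theta}/(\lambda+\zeta)$. It is a seed of neither type with probability at most $(\eps_b+o(1))e^{-\lambda\theta}$, where $\eps_b\to0$ as $b\to\infty$. The union bound gives the last assertion.

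If $(j,i)$ and $(j,i')$ are seeds with $i<i'$, then by~\eqref{eq:seed} the first trial exceeds $\theta-b$ before node $i'$. The two passages use disjoint increments, so this has probability $O(n^{-4})$. The expected number of such pairs in $\mathcal B_M$ is $O(1/n)$.

\emph{2) Averaging.} We treat seeds and successful seeds alike. Let $q_i$ be the probability that $(j,i)$ is one, given $\mathcal F_{j-1}$. It is a function of $s_{i-\ell+1},\dots,s_{i+\ell}$, and $n^2\EE q_i$ converges to the corresponding intensity $\omega$. Let $\tau$ be the first $t$ with $\Delta_i+\dots+\Delta_{i+t-1}>\theta-b$, and let
\[
Z_t=\prod_{l=i}^{i+t-1}(1-\rho)e^{\lambda\sigma_l}.
\]
Given $\mathcal F_{j-1}$, this is a martingale with mean one. Define $q_i'$ like $q_i$, with the additional requirement $Z_\tau\ge n^{1+\delta}$. Doob's inequality gives $q_i'\le n^{-1-\delta}$.

Tilting each step by $e^{\lambda\Delta_l}$ defines a measure $\tilde\PP$ under which $\sigma_l$ has rate $\nu$ and $s_{l+1}$ has rate $\mu$. With $u=\mu/\nu>1$, the law of large numbers under $\tilde\PP$ gives $\tau\sim\lambda\theta/(u-2+1/u)$ and
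\[
\frac{\ln Z_\tau}{\ln n}\to\frac{2(u-1-\ln u)}{u-2+1/u}>1.
\]
The inequality is equivalent to $u-1/u>2\ln u$, which holds for all $u>1$. For small $\delta>0$ we conclude that
\[
\EE[q_i-q_i']\le e^{-\lambda(\theta-b)}\,\tilde\PP[Z_\tau<n^{1+\delta}]=o(n^{-2}).
\]
The $q_i'$ are $2\ell$-dependent, so a sum of at most $n$ of them has variance $O(n\ell\cdot n^{-1-\delta}n^{-2})=o(n^{-2})$. Hence $n\sum_{yn<i\le y'n}q_i\to\omega(y'-y)$ in $L^1$ for $0\le y<y'\le1$. By stationarity, this is uniform in $j$.

\emph{3) Convergence.} Let $G$ be a finite union of rectangles, and let $P_j$ be the probability given $\mathcal F_{j-1}$ that packet $j$ has a point in $G$. By Step~2 and the bound on pairs, there are constants $p_j=O(1/n)$ with $\sum_jp_j\to\omega|G|$ and $\sum_j\EE|P_j-p_j|\to0$, where $|G|$ is the area. By successive conditioning, the probability that $G$ has no point differs from $\prod_j(1-p_j)$ by at most $\sum_j\EE|P_j-p_j|$. It thus tends to $e^{-\omega|G|}$. Convergence of these void probabilities and of the mean counts implies the Poisson limit, by Kallenberg's criterion~\cite[Thm.~A.1]{llr}.
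\end{proof}

\subsection{Growth of Cascades}
\label{sec:growth}
Seeds are defined in the reference system. We now show that the successful seed of least height starts a cascade in the real system and determines the delay.

\begin{proof}[Proof of Theorem~\ref{thm:threshold} for $0<\Lambda<\infty$]
The function $\gamma(x,y)-x/\lambda-wy$ is negative except on the line $\mathcal L=\{x=(\lambda w)^2y\}$. By Lemma~\ref{lem:poisson}, we can choose $b$ and then $\eta>0$ so that, for large $n$, the following hold with probability arbitrarily close to one.
\begin{itemize}
\item Every seed is successful or harmless.
\item The heights of the seeds differ from each other and from $1$ by at least $3\eta$.
\item The displacement between any two seeds has distance at least $2\eta n$ from $\mathcal L$.
\end{itemize}
We work on this event, on which the number of seeds is bounded. Let $h$ be the minimum of $1$ and the heights of the successful seeds.

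By~\eqref{eq:trace} and~\eqref{eq:cover}, every crossing of level $0$ or $b$ occurs in the trial of a seed $z^\circ$. If the crossing lies on the critical path of $z'$, then~\eqref{eq:cone} gives
\begin{equation}
0\le X(z')\le(c-w)\,n\,\bigl(H(z')-H(z^\circ)\bigr)+o(n).
\label{eq:source}
\end{equation}

\emph{1) Low seeds are undisturbed.} We claim that every seed $z=(j,i)$ with $H(z)\le h$ satisfies
\begin{equation}
X(j,i-1)=0\quad\text{and}\quad X(j-1,l)=0\ \text{ for }i\le l\le i+\eta n.
\label{eq:clean}
\end{equation}
Given~\eqref{eq:clean}, the real idle times of packet $j$ after node $i$ coincide with the trial. If the seed is harmless, then $X\le b$ on its trial.

We use induction on the height. Suppose $X(z')>0$ at a site $z'$ listed in~\eqref{eq:clean}. By~\eqref{eq:source}, any crossing of $0$ or $b$ on its critical path belongs to a seed of height at most $H(z)+2\eta$. This seed is not $z$, because no site of the trial of $z$ precedes $z'$. It is therefore lower than $z$ and harmless, and by induction $X\le b$ on its trial. So level $b$ is never crossed, and $X\le b$ along the whole path.

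By~\eqref{eq:trace} and~\eqref{eq:cover}, all wake-ups on the path then lie in trials of seeds. There are $O(\ell)$ such sites, so these wake-ups take total time $o(n)$. Let $z''$ be the last site of the path with $X=0$, and let $(x,y)=z'-z''$. By~\eqref{eq:shape} and~\eqref{eq:plane},
\[
0<X(z')\le\gamma(x,y)-x/\lambda-wy+o(n).
\]
Thus $z'-z''$ is within $o(n)$ of $\mathcal L$. But $z''$ is within $\ell+1$ of a lower seed and $z'$ is within $\eta n+1$ of $z$. This contradicts the third property above and proves~\eqref{eq:clean}.

\emph{2) Upper bound.} By Step~1, level $b$ can be crossed only at seeds of height at least $h$. Hence~\eqref{eq:source} gives $X(k,n)\le(c-w)(1-h)n+o(n)$.

\emph{3) Lower bound.} For $h=1$ we use $X\ge0$. Otherwise let $(j,i)$ be the successful seed of height $h$. A critical path that ends at packet $j-1$ cannot meet its trial, so it crosses level $b$ only at seeds of height at least $h+3\eta$. Therefore
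\begin{equation}
X(j-1,l)\le(c-w)[l-i-3\eta n]_++o(n)\qquad\text{for }i\le l\le n.
\label{eq:pred}
\end{equation}
At the end of the trial, packet $j$ sees an idle time above $\theta+(c-w)\ell/2$. Whp no sum of consecutive terms $\Delta_l+T_l$ in $\mathcal B_M$ is below $-(c-w)\ell/4$. By~\eqref{eq:clean}, the packet then finds all further nodes up to $i+\eta n$ asleep.

As long as it keeps finding nodes asleep, Chernoff's bound gives $X(j,l)=(c-w)(l-i)+o(n)$ uniformly. From node $i+\eta n$ on,~\eqref{eq:plane} and~\eqref{eq:pred} then show that its next idle time is at least $(c-w)\eta n-o(n)>\theta$. By induction, $d(j,l)=\bar d(j,i)+c(l-i)+o(n)$ for all $l\in[i,n]$. Applying~\eqref{eq:awake} from $(j,l)$ and maximizing over $l$ yields
\[
d(k,n)\ge\bar d(j,i)+\Gamma(k-j,n-i)-o(n).
\]
Since $h<1$, we have $k-j<r(n-i)\le(\lambda_*c)^2(n-i)$. So~\eqref{eq:linear} holds with equality, and $X(k,n)\ge(c-w)(1-h)n-o(n)$.

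Altogether $W_n/n=c-(c-w)h+o(1)$. For $t<1$ the rescaled triangle $\{H\le t\}$ has area $rt^2/2$, and $r=\mu\EE[T]\rho/(1-\rho)$. Lemma~\ref{lem:poisson} gives $\PP[h>t]\to\exp(-\kappa\Lambda t^2/2)$, as claimed.
\end{proof}

\subsection{Persistence of Cascades}
\label{sec:persistence}
Finally, let $\Lambda=\infty$. If $n>e^{\mu\theta}$, then~\eqref{eq:cond} holds and Theorem~\ref{thm:delay} applies. Passing to subsequences, we may assume $n\le e^{\mu\theta}$. Events of probability $e^{-\theta^a}$ with $a>1$ can then be excluded at all $O(n^2)$ sites at once.

Fix $\eta\in(0,1)$ and $\alpha\in(1/\lambda_*,1/\lambda)$. Choose $v<v_1<v_2<c$ and $\eps>0$ with
\begin{equation}
c-v<\eta\min\{1,1/\lambda-\alpha\},\qquad(\alpha-3\eps,v-3\eps)\in\mathcal D,\qquad 2\eps\le v_1-v.
\label{eq:choice}
\end{equation}
This is possible because $(1/u,1/(\mu-u))\in\mathcal D$ for $u\in(1/\alpha,\lambda_*)$. Define the potential
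\[
\Phi(j,i)=d(j,i)-\alpha j-vi .
\]
A site $(j,i)\in\mathcal B_1$ is \emph{terminal} if $i=0$, or $j=k-n$, or $i>(1-\eta)n$.

\begin{lem}[Maximum principle]
\label{lem:max}
For every deterministic $z_0\in\mathcal B_1$, whp some terminal site $z$ has $\Phi(z)\ge\Phi(z_0)-e^{o(\theta)}$.
\end{lem}

A large interior maximum of $\Phi$ would require many packets that run for a long time without waiting and still fail to escape. Slightly longer service times would let them escape, so Lemma~\ref{lem:escape} limits their number.

\begin{proof}[Proof of Lemma~\ref{lem:max}]
In this proof $\ell=\lceil\theta^{3/2}\rceil$, and $F$ is the barrier~\eqref{eq:barrier}. A site $(j,i)\in\mathcal B_1$ is \emph{free} if $i\ge\ell$ and $I(j,l)\ge0$ for all $l\in(i-\ell,i]$. It is \emph{exceptional} if it is free, not terminal, and $d(j,i)>F(j,i)-\theta$.

\emph{1) Few packets have an exceptional site.} Let $\tau_j$ be the first $i\ge0$ with $d(j,i)>F(j,i)+\theta+c$. Given $\mathcal F_{j-1}$, it is a stopping time for the variables of packet $j$. Lemma~\ref{lem:escape} with $u=0$ yields
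\[
\pi_0(v_2-v_1)\eta n\sum_{k-n<j\le k}\PP[\tau_j\le(1-\eta)n]\le\EE[d(k,n)-a(k-n)].
\]
The right side is $O(n)$ by~\eqref{eq:Wbound}, whose last term has bounded mean for Poisson arrivals. The sum is therefore $O(1)$.

Let $\Sigma=\sum_{i-\ell<l\le i}\sigma(j,l)$. The bound $|\mu\Sigma-\ell|\le\theta^{4/3}$ fails with probability $e^{-\Omega(\theta^{7/6})}$, so whp it holds at all sites. Let $E_{j,i}$ be the event that this bound holds, $(j,i)$ is exceptional, and $\tau_j>i-\ell$.

On $E_{j,i}$, multiply these $\ell$ service times by $1+t$, where $t=3\mu\theta/\ell$. The packet does not wait at these nodes, and longer idle times can only add wake-ups. Hence $d(j,i)$ grows by at least $t\Sigma>2\theta+c$, and afterwards $\tau_j\in(i-\ell,i]$. The map is injective. It multiplies the probability element by $(1+t)^\ell e^{-t\mu\Sigma}\ge\exp(-\ell t^2/2-t\theta^{4/3})$. Thus
\[
\PP[E_{j,i}]\le e^{O(\theta^{5/6})}\,\PP[i-\ell<\tau_j\le i].
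\]
Sum over $j$ and $i\le(1-\eta)n$, and add the packets with $\tau_j\le(1-\eta)n$. By Markov's inequality, whp the number $Q$ of packets with an exceptional site is at most $\exp(\theta^{0.9})$.

\emph{2) A walk to a terminal site.} Starting at $z_0$, follow the critical path backwards to the first site that is terminal or free. We call this segment, which may have length zero, a \emph{piece}. At a terminal site we stop. At any other free site $(j,i)$ there are two cases.

If $d(j,i)>F(j,i)+\theta^2$, we stop and select the terminal site $(j,n)$. Whp~\eqref{eq:walk} holds everywhere with $u=\theta^2/2$. Since $n-i\ge\eta n$, Lemma~\ref{lem:escape} then gives $\Phi(j,n)\ge\Phi(j,i)$.

Otherwise we \emph{jump} to a site $(j-1,i+f)$ that attains $F(j,i)$ and start a new piece there. The jump increases $\Phi$ by $F(j,i)-d(j,i)+(v_1-v)f+\alpha$. This is at least $2\eps f+\theta$ if $(j,i)$ is not exceptional, and at least $2\eps f-\theta^2$ if it is.

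Each jump lowers the packet index, so the walk ends and no packet is left by a jump twice. Let it have pieces with displacements $(x_p,y_p)\ge0$ for $p=0,\dots,q$ and jumps $f_1,\dots,f_q$. Its length is $N=\sum_p(x_p+y_p)+\sum_p(f_p+1)$.

\emph{3) Service times on the walk.} Let $L_p$ be the value of $L$ between the endpoints of piece $p$. For prescribed displacements and jumps, the $L_p$ are independent, since the pieces use disjoint sets of packets. By~\eqref{eq:choice} and Lemma~\ref{lem:marked} with $J=\emptyset$,
\[
\EE\bigl[e^{\beta(L_p-(\alpha-\eps)x_p-(v-\eps)y_p)}\bigr]\le Ce^{-\beta\eps(x_p+y_p)} .
\]
Use Chernoff's bound and sum over all $q$, displacements, and jumps. Except with probability $\sum_{q\ge0}(C'e^{-\beta\theta/2})^{q+1}\to0$, every such walk from $z_0$ satisfies
\begin{equation}
\sum_p\bigl(L_p-(\alpha-\eps)x_p-(v-\eps)y_p\bigr)\le\eps\sum_pf_p+(q+1)\theta/2 .
\label{eq:pieces}
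\end{equation}

\emph{4) Wake-up times on the walk.} The sites whose weights are counted in a piece are not free. Each packet thus contributes at most $\ell$ consecutive sites, and whp at most $\theta^2$ of wake-up time. Let $(j,i)$ be such a site with a wake-up. If packet $j$ has never waited before, the piece runs straight to the ingress, so this concerns at most one packet. Otherwise the packet last waited at a node $i_0\in(i-\ell,i)$. If $i_1\le i$ is its first wake-up after $i_0$, then~\eqref{eq:rec} implies
\[
\sum_{l=i_0}^{i_1-1}\bigl(\sigma(j,l)-\sigma(j-1,l+1)\bigr)\ge I(j,i_1)>\theta .
\]
Call $(j,i)$ \emph{irregular} if this sum exceeds $\theta$ for some $i-\ell<i_0<i_1\le i$. The summands are centered, so this has probability $p_\theta\le\ell^2e^{-\Omega(\theta^2/\ell)}=e^{-\Omega(\sqrt\theta)}$. These events are independent for sites in distinct packets of equal parity.

The number of sequences of $g$ sites that lie in order on a lattice walk from $z_0$ of length at most $g\theta^3$ is at most $4^g\binom{\lfloor g\theta^3\rfloor+2g}{2g}\le(C\theta^6)^g$. Since $\sum_{g\ge1}(C\theta^6p_\theta)^g\to0$, whp our walk meets irregular sites in at most $2N/\theta^3$ packets. Its total wake-up time is therefore at most $\theta^2+2N/\theta\le\theta^2+\eps N$.

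\emph{5) Balance.} Along piece $p$, the potential drops by at most $L_p-\alpha x_p-vy_p$ plus the wake-up time of the piece. Combining~\eqref{eq:pieces}, Step~4, and the gains of the jumps, the terminal site $z$ satisfies
\[
\Phi(z_0)-\Phi(z)\le-\eps N+\theta/2+(\theta^2+\eps N)+2\theta^2Q=e^{o(\theta)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold} for $\Lambda=\infty$]
The upper bound is Theorem~\ref{thm:delay}. For the lower bound, fix $\Lambda_1$ and let $n_1=\lceil(\Lambda_1e^{\lambda\theta})^{1/2}\rceil=o(n)$. The first $n_1$ nodes form a system with the finite parameter $\Lambda_1$. By Sec.~\ref{sec:growth}, if $\Lambda_1$ is large, then $d(k,n_1)-a(k)\ge v_1n_1$ with probability at least $1-\eta$ for large $n$. On this event, Lemma~\ref{lem:max} with $z_0=(k,n_1)$ whp provides a terminal site $(j,i)$ with
\begin{equation}
\Phi(j,i)\ge\Phi(k,0)+(v_1-v)n_1/2 .
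\label{eq:terminal}
\end{equation}
This site is not at the ingress, because $\max_{j\le k}\Phi(j,0)-\Phi(k,0)$ is bounded in probability for $\alpha<1/\lambda$.

By~\eqref{eq:cone} with $z$ at the ingress, $X(j,i)\le(c-w)i+o(n)$. Together with~\eqref{eq:plane} and~\eqref{eq:terminal}, this gives
\[
(k-j)(1/\lambda-\alpha)\le(c-v)n+o(n).
\]
By~\eqref{eq:choice}, $k-j\le\eta n$. Being terminal, the site must have $i>(1-\eta)n$. Using~\eqref{eq:terminal} once more,
\[
W_n\ge d(j,i)-a(k)\ge v(1-\eta)n-\alpha\eta n .
\]
Since $v>c-\eta$, $\alpha<1/\lambda$, and $\eta$ is arbitrary, $W_n/n\to c$ in probability.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}
We analyzed tandems in which regeneration is triggered by idleness and can recur. For light-tailed, unbounded service times and slowly growing timers, a long path is asymptotically linear, and the sleep protocol enters its service curve through a single mean delay. If that delay exceeds the delay per hop without sleep, it persists in the long run. For Poisson arrivals and exponential service, timers prevent this from $\theta=(2/\lambda)\ln n$ onwards, with an explicit law for the transition. The results are asymptotic and concern identical nodes without cross-traffic. For a fixed timer we obtained bounds that meet as the timer grows, but not the exact delay per hop. The location of the threshold for general service times also remains open.

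\end{document}
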